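# Exact Exponents for Almost-Best Responses to Mixed Opponent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a discounted repeated game believes that its opponent is one of $k$ finite automata. Carmel and Markovitch showed that an $\epsilon$-best response can be found in time polynomial in $1/\epsilon$. The degree of their polynomial is $\ln(|A||B|)/\ln(1/\gamma)$, where $A,B$ are the move sets and $\gamma$ is the discount factor. Later planning methods remove $|B|$. We characterize the optimal degree for every game and every discount factor.

We first present a lookahead algorithm, linear in $k$, whose degree is at most $C/(1-\gamma)$. Here $C$ is the largest entropy of individually rational play in the stage game, and it can be arbitrarily smaller than $\ln|A|$. We then show that the optimal degree is the growth exponent of the number of exactly tied optimal plays, and that it is asymptotic to $C/(1-\gamma)$. Finally, for fixed accuracy, we find in closed form the optimal exponential dependence on $1/(1-\gamma)$. The lower bounds are unconditional for algorithms that use the models only by simulation. For unrestricted algorithms they are conditional on the hardness of branching-program satisfiability.

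**Key words:** Opponent models, Repeated games, Best response, Planning complexity

## 1. Introduction

Suppose that an agent meets the same opponent again and again, and has narrowed the opponent's strategy down to a few candidates. Each move earns a payoff, may eliminate some candidates, and may provoke a lasting punishment. Weighing these effects requires lookahead, and the agent would like to know how much.

Ben-Porath (1990) showed that responding exactly to a distribution over automata is NP-hard, although it is polynomial in the size of the product automaton. Carmel and Markovitch (1999) turned to approximation. Their Theorem 1 obtains an $\epsilon$-best response by expanding all joint moves to depth $d=\ln\epsilon/\ln\gamma$, at a cost proportional to $(|A||B|)^d$. Since the models are deterministic, at most $k|A|^d$ of these histories can occur, an observation used in scenario-based planning (Ye *et al.*, 2017). The degree in $1/\epsilon$ then falls to
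$$\kappa_0=\frac{\ln|A|}{\ln(1/\gamma)}.$$
This is the best worst-case degree that we know from earlier work. Optimistic planning (Buşoniu and Munos, 2012) does better on favorable instances, with a bound that depends on the instance.

For general decision processes, a reward hidden at one leaf shows that $\kappa_0$ cannot be improved (Kearns *et al.*, 2002). In a repeated game, however, the payoff matrix is fixed. The opponent must pay for every play that it wants the agent to consider, and the agent can always settle for its minmax value. We use this restriction to obtain three results.

1. **A faster algorithm.** The degree can be reduced to $\min\{\kappa_0,C/(1-\gamma)\}$, where $C$ is an explicit constant of the stage game. The running time is linear in $k$ and independent of the sizes of the automata (Theorem 1).
2. **The exact degree.** Each nontrivial game and each $\gamma$ have an exponent $\kappa$ such that every degree above $\kappa$ is achievable and no degree below it is (Theorems 2 and 4). As $\gamma\to1$ we have $(1-\gamma)\kappa\to C$. For the Iterated Prisoner's Dilemma (IPD) with $\gamma\ge5/7$, $\kappa$ is exactly half the original degree (Theorem 3).
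3. **Patient agents.** Each game has an explicit accuracy threshold. For fixed $\epsilon$ above it, the problem is polynomial in $k$ and $1/(1-\gamma)$. Below it, the problem is exponential in $1/(1-\gamma)$, and we determine the constant in the exponent (Theorem 5).

Section 2 introduces the model and the constants of a game. Section 3 presents the algorithm, and Section 4 studies the exponent $\kappa$. Section 5 states the precise sense of the lower bounds and proves them. Section 6 concludes.

## 2. The Framework

### 2.1. Mixed models

The player has a finite move set $A$, with $|A|\ge2$, and the opponent has a finite move set $B$. The player's payoff $u$ is rational and not constant. We work with *costs*,
$$c(a,b)=\frac{u_{\max}-u(a,b)}{u_{\max}-u_{\min}}\in[0,1],$$
and fix a pair with $c(a^*,b^*)=0$. For a rational $\gamma\in(0,1)$, a play costs $(1-\gamma)\sum_{t\ge0}\gamma^tc(a_t,b_t)$.

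**Definition 1.** A *mixed model* consists of $k$ Moore machines, called *models*, with positive rational beliefs summing to one. Each has at most $n$ states, reads the player's moves, and outputs the opponent's moves. One model is drawn at the start. For $0<\epsilon<1$, an *$\epsilon$-best response* is a pure strategy whose expected cost is within $\epsilon$ of the minimum.

When $u_{\min}=0$, our $\epsilon$ is the parameter $\epsilon'$ of Carmel and Markovitch. We count arithmetic operations and automaton steps. Hidden constants may depend on the stage game.

A model is *consistent* with a history $h$ if it makes the opponent's moves in $h$ when given the player's. Let $P(h)$ be the total belief of the consistent models. We consider only histories with $P(h)>0$. The *weight* of $h$ is $y(h)=\gamma^{|h|}P(h)$. Let $q_h$ be the posterior distribution of the opponent's next move, and let $c_h(a)=\sum_bq_h(b)c(a,b)$. The least expected cost from $h$ onward satisfies
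$$J(h)=\min_aQ(h,a),\qquad Q(h,a)=(1-\gamma)c_h(a)+\gamma\sum_bq_h(b)J(h(a,b)).$$
These numbers are rational, since they solve a finite decision process whose state lists the surviving models and their states.

Let $h_t$ be the prefix of $h$ of length $t$, and let $a_t$ be the player's move there. The *regret* of $h$ is
$$r(h)=\sum_{t<|h|}y(h_t)\,[Q(h_t,a_t)-J(h_t)].$$
By telescoping, the cost of a strategy $\sigma$ exceeds $J(\emptyset)$ by the sum of $y(h)[Q(h,\sigma(h))-J(h)]$ over the histories it reaches. Hence $J(\emptyset)+r(h)$ is the least cost of a strategy that makes the player's moves along $h$.

### 2.2. The stake and the capacity of a game

**Definition 2.** The *stake* and the *pure stake* of the game are
$$\Delta=\max_q\min_a\sum_bq(b)c(a,b),\qquad \Delta_0=\max_b\min_ac(a,b),$$
where $q$ ranges over distributions on $B$. The *capacity* at level $\tau>0$ is
$$C(\tau)=\max\{H(a\mid b):\ \mathbb E\,c(a,b)\le\tau\},$$
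where the maximum is over distributions on $A\times B$ and $H$ is entropy in nats.

The constant $C$ of the introduction is $C(\Delta)$. Its constraint says that the player receives at least its minmax payoff. If $\Delta=0$, some move costs nothing against every $b$, and the problem is trivial. We therefore assume $\Delta>0$, which implies $|B|\ge2$.

Fix a rational $q^*$ attaining $\Delta$. The *punishment of length $s$* plays $s$ independent draws from $q^*$ and then $b^*$ forever. It is a mixed model against which every strategy costs at least $(1-\gamma^s)\Delta$.

The *myopic strategy* always minimizes $c_h(a)$. Its analysis uses a standard entropy argument from Bayesian learning (see Gossner and Tomala, 2008).

**Lemma 1.** From any history, the myopic strategy costs at most $\min\{\Delta,\ \Delta_0+(1-\gamma)\ln k\}$.

*Proof.* Each stage costs at most $\Delta$ in expectation. Replying to the likeliest move shows that it also costs at most $\Delta_0+1-\max_bq_h(b)\le\Delta_0+H(q_h)$. At most $k$ plays can occur, so by the chain rule the expected entropies sum to at most $\ln k$. □

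Put $\psi(\lambda)=\max_b\ln\sum_ae^{-\lambda c(a,b)}$. The column $b^*$ shows that $\psi(\lambda)>0$.

**Lemma 2.** Let $\tau,\delta>0$.

(a) $C(\tau)=\min_{\lambda\ge0}[\lambda\tau+\psi(\lambda)]$. In particular, $C$ is positive, concave and continuous on $(0,\infty)$.

(b) There are $\nu,\ell\ge1$, a string in $B^\nu$, and $2^\ell\ge e^{\nu(C(\tau)-\delta)}$ *codewords* in $A^\nu$, all with the same average cost $\bar c<\tau$ against that string.

*Proof.* Conditional entropy is concave in the joint distribution, and $(a^*,b^*)$ is strictly feasible. Lagrange duality therefore applies. The maximum of $H(a\mid b)-\lambda\mathbb Ec$ is $\psi(\lambda)$, which gives (a).

For (b), mix an optimal distribution with a little of $(a^*,b^*)$ and approximate the result by a rational distribution. For suitable large $\nu$, fix a string with the right frequencies of $b$. There are $\exp(\nu H(a\mid b)-O(\ln\nu))$ words that give the right joint frequencies with it. Keep a subset whose size is the largest possible power of two. □

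## 3. Cost-sensitive Lookahead

### 3.1. The algorithm

Ordinary lookahead multiplies the importance of a node by $\gamma$ at every step. We instead choose a factor that depends on the cost of the move, so expensive lines are abandoned early and cheap lines are searched deeply. An abandoned line is completed by the myopic strategy.

The parameters are $\theta\in[0,1]$ and a number $\tau>0$ that is at least the bound of Lemma 1. Set
$$x_0=\frac{(1+\gamma)\epsilon}{2\tau},\qquad D=\left\lceil\frac1{1-\gamma}\ln\frac2{(1-\gamma)\epsilon}\right\rceil .$$

> **Procedure** Plan$(h,w)$
>
> 1. If $w\le x_0$, return $\tau$.
> 2. If $|h|=D$, return $0$.
> 3. For each $a\in A$, set
> $$\beta_a=1-(1-\gamma)\bigl(1-\theta+\theta c_h(a)/\tau\bigr),$$
> $$F_a=(1-\gamma)c_h(a)+\gamma\sum_bq_h(b)\,\mathrm{Plan}(h(a,b),\,w\beta_a).$$
> 4. Return $\min\{\tau,\min_aF_a\}$.

The algorithm calls Plan$(\emptyset,1)$. Its strategy follows the minimizing moves until it reaches a call that returns $\tau$, and plays myopically from there. Running this strategy against the models for $D$ stages produces at most $kD$ histories. These, together with a sink state, form the output automaton.

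### 3.2. An example

Let the player choose an effort $a\in\{0,\dots,99\}$ and the opponent a bonus $b\in\{0,1\}$, with $u(a,b)=b-a$. Individually rational play has mean effort at most one. Its entropy is at most that of the geometric distribution with mean one, so $C(\Delta)\le\ln4$.

For $\gamma=0.9$, the degree of Carmel and Markovitch is about $50.3$, and $\kappa_0$ is about $43.7$. The theorem below gives less than $13.9$. Adding effort levels increases the first two numbers without bound and leaves the third unchanged.

### 3.3. Correctness and complexity

**Theorem 1.** Let $\tau>0$ satisfy $\tau\ge\min\{\Delta,\Delta_0+(1-\gamma)\ln k\}$, and let
$$\rho=\min\Bigl\{\kappa_0,\frac{C(\tau)}{1-\gamma}\Bigr\}.$$
For a suitable $\theta$, the algorithm returns an $\epsilon$-best response with at most $kD+1$ states in time
$$O\bigl(kD\max\{1,\tau/\epsilon\}^{\rho}\bigr).$$
The hidden constant depends only on $|A|$ and $|B|$.

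*Proof.* We begin with correctness, which holds for every $\theta$. Let $J_D(h)$ be the least cost from $h$ when the game ends at stage $D$. For a call with $w>x_0$, write
$$x=x_0/w<1,\qquad g=\tau-J_D(h),\qquad G=\tau-\mathrm{Plan}(h,w)\ge0.$$
We prove by backward induction that
$$(1-\theta x)G\ \ge\ g-x\tau. \tag{1}$$
At depth $D$ we have $G=g=\tau$, and (1) holds. Otherwise let $a$ be optimal for $J_D(h)$. Put $\beta=\beta_a\le1$ and $v=(1-\gamma)(\tau-c_h(a))$. Marking the children under $a$ with primes, we have
$$g=v+\gamma\mathbb Eg',\qquad G\ge v+\gamma\mathbb EG',\qquad \beta\tau=\theta v+\gamma\tau .$$

Suppose that $\beta>x$. Every child has $x'=x/\beta\in[x,1)$, so by induction
$$(1-\theta x)G\ge(1-\theta x')G\ge(1-\theta x')v+\gamma(\mathbb Eg'-x'\tau)=g-x'\beta\tau=g-x\tau .$$
Suppose that $\beta\le x$. Since $g'\le\tau$ and $G\ge\max\{v,0\}$,
$$g-x\tau\le v+\gamma\tau-\beta\tau=(1-\theta)v\le(1-\theta x)G .$$
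This proves (1).

It follows that Plan$(\emptyset,1)\le J_D(\emptyset)+x_0\tau$. This inequality is immediate when $x_0\ge1$. By Lemma 1, the returned number bounds the $D$-stage cost of the output strategy. Its full cost is therefore at most $J(\emptyset)+x_0\tau+\gamma^D\le J(\emptyset)+\epsilon$.

For the running time, we choose $\theta$ so that at every node
$$\sum_a\max\{\beta_a,0\}^{\rho}\le1. \tag{2}$$
If $\rho=\kappa_0$, take $\theta=0$. Otherwise take the minimizer $\lambda$ of Lemma 2(a) and set $\theta=\lambda\tau/C(\tau)$. The inequality $1-t\le e^{-t}$ bounds the term for $a$ by $e^{-\psi(\lambda)-\lambda c_h(a)}$. By convexity,
$$\sum_ae^{-\lambda c_h(a)}\le\sum_bq_h(b)\sum_ae^{-\lambda c(a,b)}\le e^{\psi(\lambda)}, \tag{3}$$
which gives (2).

Fix a model and a depth. By (2), the numbers $w^\rho$ sum to at most one over the expanded nodes of that depth that are consistent with the model. There are therefore at most $x_0^{-\rho}$ such nodes. The work at a node is proportional to its number of consistent models, so the search takes $O(kDx_0^{-\rho})$ time. Finally, $(2/(1+\gamma))^\rho\le\gamma^{-\kappa_0}=|A|$, and writing the automaton takes $O(kD)$ time. □

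For exact rational arithmetic, replace $\theta$ by a rational in $[(1-\delta)\theta,\theta]$. Then (2) holds with exponent $\rho/(1-\delta)$, and all numbers have length polynomial in $D$ and the input length.

## 4. The Indifference Exponent

In this section the game and $\gamma$ are fixed, and hidden constants may depend on both. Search is hard when many plays are almost equally good. We show that it is enough to count plays that are exactly equally good.

**Definition 3.** Let $N(\eta)$ be the largest number of histories with $y(h)\ge\eta$ and $r(h)=0$ that are consistent with a single model, where the maximum is over all mixed models. The *indifference exponent* is
$$\kappa=\limsup_{\eta\to0}\frac{\ln N(\eta)}{\ln(1/\eta)}.$$
Define $\tilde N$ and $\tilde\kappa$ in the same way, with $r(h)\le\eta$ in place of $r(h)=0$.

Counting all move sequences gives $0\le\kappa\le\tilde\kappa\le\kappa_0$.

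### 4.1. From near ties to exact ties

We will repair near ties by paying small rebates. This requires histories at which some cost remains to be rebated.

**Definition 4.** A *$\xi$-bundle* is a nonempty set $W$ of histories of one length $m$, consistent with one model of some mixed model, with the following property. For some power of two $p_0\le1$, and with *scale* $y_0=p_0\gamma^m$, every $h\in W$ satisfies
$$p_0\le P(h)\le2p_0,\qquad r(h)\le\xi y_0/8,\qquad J(h)\ge\xi .$$

**Lemma 3.** Let $0<\kappa'<\tilde\kappa$. For some rational $\xi\in(0,1)$, there are $\xi$-bundles of arbitrarily small scale with $|W|\ge y_0^{-\kappa'}$.

*Proof.* Let $A_0$ be the largest number of zero-cost moves against a single $b$. Suppose first that $A_0\gamma^{\kappa'}\ge1$. Let the opponent play that $b$ for $m$ stages, followed by a punishment costing at least $\Delta/2$. The $A_0^m$ zero-cost histories form a suitable bundle, with $p_0=1$ and $\xi=\Delta/2$.

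Now suppose that $A_0\gamma^{\kappa'}<1$. Let $c_{\min}$ be the least positive cost, and choose $\xi$ so small that
$$|A|\left(\frac{2\xi}{(1-\gamma)c_{\min}}\right)^{\kappa'}\le1 .$$
Call a move $a$ *cheap* at $h$ if $Q(h,a)\le2\xi$. For every $h$ and $b$,
$$\sum_{a\text{ cheap}}y(h(a,b))^{\kappa'}\le y(h)^{\kappa'}. \tag{4}$$
Indeed, either all cheap moves have $c(a,b)=0$, and there are at most $A_0$ of them, or $(1-\gamma)q_h(b)c_{\min}\le2\xi$.

Assume that the lemma fails for this $\xi$. Bundles whose scale is bounded away from zero have bounded size. Hence every $\xi$-bundle has size $O(y_0^{-\kappa'})$.

Fix a mixed model, one of its models, and a small $\eta$. Put $\eta'=16\eta/\xi\le1$. Let $X$ be the set of histories consistent with this model that have $y(h)\ge\eta'$ and $r(h)\le\eta$. It is closed under prefixes. Group its members with $J\ge\xi$ by length and by the dyadic range of $P$. This gives $O(\ln^2(1/\eta))$ bundles, each of scale at least $\eta'/2$.

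For any other $h\in X$, let $h'$ be its shortest prefix such that $J<\xi$ from $h'$ through $h$. Then $h'$ is the root or a child of a member of one of these bundles. Every move between $h'$ and $h$ is cheap, since it has $Q-J\le\eta/\eta'\le\xi$. By (4), at most $(y(h')/\eta')^{\kappa'}$ histories of each length arise from a given $h'$. A bundle of scale $y_0$ therefore accounts for
$$O(y_0^{-\kappa'})\cdot|A|\,(2y_0/\eta')^{\kappa'}=O(\eta^{-\kappa'})$$
histories of each length, and the root obeys the same bound. Thus $|X|=O(\eta^{-\kappa'}\ln^3(1/\eta))$.

Each history counted by $\tilde N(\eta)$ extends a member of $X$ by at most $1+\ln(16/\xi)/\ln(1/\gamma)$ stages. Hence $\tilde\kappa\le\kappa'$, a contradiction. □

A pure strategy *sends* $h\in W$ if it makes the player's moves along $h$. It sends at most one member, because two histories consistent with the same model first differ in a move of the player.

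The next lemma builds an opponent that lets the player send any member of $W$ at the same cost. With a small probability it then plays a *signal* and *hands over* the rest of the game to another opponent.

**Lemma 4.** For every rational $\xi\in(0,1)$ there is an integer $s$ with the following property. Given a $\xi$-bundle $W$, put $p=\xi p_0/16$ and $\phi=p\gamma^{m+s}$. There is a randomized opponent, called a *channel*, such that:

(a) If the player sends a member of $W$, a hand-over occurs with probability $p$, at stage $m+s$. Otherwise none occurs. A hand-over can be recognized from the history. We may prescribe the signal to be either a fixed string or a fair choice between two strings.

(b) If costs after a hand-over are counted as zero, the least cost of a strategy that sends $h\in W$ is a number $K$ independent of $h$. A strategy that sends nothing costs at least $K+4\phi$.

(c) With the same convention, each $h\in W$ keeps its probability $P(h)$, and the least cost from $h$ onward is at least $\xi/2$.

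*Proof.* *Before reaching $W$.* Let $M$ be the model consistent with $W$. Draw $Z$ uniformly from $(0,1]$. At a proper prefix $h$ of a member of $W$, let $b$ be the move of $M$, and play it if $Z\le P(h)q_h(b)$. Otherwise draw a model from the posterior at $h$, conditioned on not playing $b$, and follow it forever. If $b$ is played but the player's move leaves the prefixes of $W$, draw a model from the new posterior and follow it forever.

By induction, on reaching a prefix $h$ the variable $Z$ is uniform on $(0,P(h)]$. Unless and until $W$ is reached, this opponent therefore behaves exactly like the original mixed model.

*The signals.* Among the strings of $B^s$ other than $(b^*)^s$, take the two that are least likely under independent draws from $q^*$. Their total probability is at most $2/(2^s-1)$. Modify the punishment of length $s$ by replacing these two outcomes with $(b^*)^s$. Choose $s$ so large that every strategy still costs at least $\Delta-\xi/32$ against it.

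*After reaching $h\in W$.* If $Z\le p$, play a signal and hand over. This has conditional probability $p/P(h)\le\xi/16$. Otherwise play $b^*$ forever with probability $\alpha_h$, and the modified punishment with probability $1-\alpha_h$. Neither produces a signal, so (a) holds.

Let $f_h(\alpha_h)$ be the least cost from $h$ onward. Only the next $s$ stages need cost anything, so $f_h$ is a minimum of finitely many rational affine functions. Moreover,
$$f_h(1)\le\xi/16,\qquad f_h(0)\ge\Delta-\xi/32-\xi/16 .$$
Consider the target
$$J'(h)=J(h)-\frac{r(h)+\xi y_0/4}{y(h)} .$$
The subtracted term lies in $[\xi/8,3\xi/8]$, and $\xi\le J(h)\le\Delta$. Hence $J'(h)\in[5\xi/8,\Delta-\xi/8]$, and some rational $\alpha_h\in[0,1]$ gives $f_h(\alpha_h)=J'(h)$. This proves (c).

The least cost of sending $h$ is now
$$J(\emptyset)+r(h)+y(h)\bigl(J'(h)-J(h)\bigr)=J(\emptyset)-\xi y_0/4=:K .$$
A strategy that sends nothing has its original cost. This is at least $J(\emptyset)\ge K+4\phi$, which proves (b). □

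**Corollary 1.** We have $\tilde\kappa=\kappa$, and the bundles of Lemma 3 may be taken to have zero regret.

*Proof.* Follow each hand-over by $b^*$ forever. The variable $Z$ matters only through finitely many rational thresholds, and all other draws are finite and rational. The channel is thus a mixed model. Its models with $Z\le p$ are consistent with $W$. By Lemma 4, $W$ is now a $(\xi/2)$-bundle of the same scale, with zero regret. Hence, for every $0<\kappa'<\tilde\kappa$, we have $N(y_0)\ge y_0^{-\kappa'}$ at arbitrarily small scales. □

### 4.2. Attaining the exponent

We use the optimistic search of Buşoniu and Munos (2012). It maintains a finite tree of histories and finds the best plan in that tree, assigning zero future cost to the leaves. Let $h$ be the heaviest leaf reached by this plan. If $k\,y(h)\le\epsilon$, the search returns the plan, continued by a constant move. Otherwise it adds the children of $h$ and repeats. Corollary 1 lets us bound this search uniformly over all mixed models.

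**Theorem 2.** For every $\delta>0$, optimistic search returns an $\epsilon$-best response in time
$$O\bigl(k^{2+\kappa_0}\,\epsilon^{-\kappa-\delta}\ln(2k/\epsilon)\bigr).$$

*Proof.* The optimistic cost of the plan is at most $J(\emptyset)$. The plan reaches at most $k$ leaves, one for each model. Its true cost is therefore at most $J(\emptyset)+k\,y(h)$, which proves correctness. It also shows that every expanded node satisfies $r(h)\le k\,y(h)$ and $y(h)>\epsilon/k$.

For an expanded $h$, let $\eta$ be the least power of two that is at least $\min\{1,k\,y(h)\}$. Then $\epsilon<\eta\le1$, $r(h)\le\eta$ and $y(h)>\eta/(2k)$. The longest prefix of $h$ with weight at least $\eta$ is of the kind counted by $\tilde N(\eta)$. The history $h$ extends it by at most $1+\ln(2k)/\ln(1/\gamma)$ stages.

For each model and each $\eta$, there are thus $O(k^{\kappa_0}\tilde N(\eta))$ consistent expanded nodes. By Corollary 1, $\tilde N(\eta)=O(\eta^{-\kappa-\delta})$. Summing over models and over $\eta$ gives $O(k^{1+\kappa_0}\epsilon^{-\kappa-\delta})$ expansions. Each takes $O(k\ln(2k/\epsilon))$ time to traverse the plan, expand a leaf, and update its ancestors. □

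### 4.3. The value of the exponent

The proof of part (c) below uses promised continuation payoffs (Abreu *et al.*, 1990) to imitate an equalizer strategy (Boerlijst *et al.*, 1997).

**Theorem 3.**

(a) For every $\gamma$, $\ \kappa\le\min\{\kappa_0,\ C(\Delta)/(1-\gamma)\}$.

(b) As $\gamma\to1$, $\ (1-\gamma)\kappa\to C(\Delta)$.

(c) For the IPD with payoffs $5,3,1,0$ and $\gamma\ge5/7$, $\ \kappa=\ln2/\ln(1/\gamma)$.

*Proof.* (a) Let $0<\kappa'<\kappa$, and take a zero-regret bundle $W$ from Corollary 1. Put $z(h)=y(h)J(h)\le\Delta y(h)$. If $a$ is optimal at $h$, then
$$z(h(a,b))\le z(h)-(1-\gamma)y(h)c_h(a)\le z(h)\,e^{-(1-\gamma)c_h(a)/\Delta}.$$
We have $z(\emptyset)\le1$, and $z\ge\xi y_0$ on $W$. Every $h\in W$ therefore satisfies
$$\sum_{t<m}c_{h_t}(a_t)\le\frac{\Delta}{1-\gamma}\ln\frac1{\xi y_0}.$$
By (3), the quantities $\exp(-\lambda\sum_tc_{h_t}(a_t))$ sum to at most $e^{m\psi(\lambda)}$ over $W$. Since $m\le\ln(1/y_0)/(1-\gamma)$, we get
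$$y_0^{-\kappa'}\le|W|\le(\xi y_0)^{-\lambda\Delta/(1-\gamma)}\,y_0^{-\psi(\lambda)/(1-\gamma)}.$$
Let $y_0\to0$ and apply Lemma 2(a).

(b) Take the codewords of Lemma 2(b) for $\tau=\Delta$, and fix $\Delta'\in(\bar c,\Delta)$. Let $m$ be a multiple of $\nu$, and let the opponent repeat its string for $m$ stages. There are at least $e^{m(C(\Delta)-\delta)}$ concatenations of codewords. By the pigeonhole principle, some set $V$ containing at least a fraction $\gamma^m/2$ of them has discounted costs within $\gamma^m$ of one another.

If the player completes a word of $V$, the opponent plays $b^*$ forever. If the player leaves the prefixes of $V$, the opponent starts a punishment costing at least $\Delta'$. From any proper prefix, leaving costs at least $\gamma\Delta'$, while completing a word costs at most
$$\nu(1-\gamma)+\bar c\,\frac{\nu(1-\gamma)}{1-\gamma^\nu}.$$
For $\gamma$ near one, completing is cheaper, whatever $m$ is. Every word of $V$ then gives a history of weight $\gamma^m$ and regret at most $\gamma^m$. Therefore
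$$\kappa=\tilde\kappa\ge\frac{C(\Delta)-\delta}{\ln(1/\gamma)}-1 .$$
Together with (a), this proves (b).

(c) The opponent keeps a number $w$, initially $3$. It cooperates if $w\ge5-4\gamma$ and defects otherwise. When the player receives $u$, it replaces $w$ by $(w-(1-\gamma)u)/\gamma$.

This keeps $w$ in $[1,3]$. Under cooperation, $u\in\{3,5\}$ and $5-4\gamma\le w\le3$. Under defection, $u\in\{0,1\}$ and $1\le w<5-4\gamma\le3\gamma$.

After $m$ stages the opponent cooperates forever, so it is a finite automaton. The normalized payoff of the first $m$ stages telescopes to $3-\gamma^mw_m$. All $2^m$ histories therefore have regret at most $2\gamma^m/5$. Hence $\tilde N(\gamma^m)\ge2^m$, and $\kappa=\kappa_0$. □

## 5. Lower Bounds

A *black-box algorithm* knows the beliefs and the size bound $n$. It learns about a model only by asking for its output after a given sequence of moves. Both algorithms above are of this kind.

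**Definition 5.** A bound $F$, depending on $\epsilon$ or on $\gamma$, is *unattainable* if both of the following hold.

1. No black-box algorithm finds an $\epsilon$-best response with $\mathrm{poly}(k,n)\,F$ queries, even if it is randomized and need only succeed with probability $1/2$.
2. Suppose that a deterministic algorithm, given the automata explicitly, finds one in time $\mathrm{poly}(\text{input length})\,F$. Then, for some $\delta>0$, satisfiability of branching programs with $L$ variables and $2^{L^{1/3}}$ nodes can be decided in time $O(2^{(1-\delta)L})$.

The conclusion of item 2 would refute the hypothesis that branching programs of size $2^{L^{o(1)}}$ admit no such satisfiability algorithm (Chen *et al.*, 2019, Hypothesis 1.6; see also Abboud *et al.*, 2016). Their programs are nondeterministic, but Savitch's construction makes them deterministic within that size bound. This hypothesis is much weaker than the strong exponential time hypothesis for CNF formulas. The latter is reported to have been refuted in 2026 (see MIT Hardness Group *et al.*, 2026), and we do not use it. As far as we know, the branching-program hypothesis remains open.

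### 5.1. Opponents as referees

A *referee* first reads a string $x\in\{0,1\}^L$. In each of $R$ further rounds, it reads a bit and then reveals a fair coin. For each coin sequence $\omega$, its verdict is computed from the $L+R$ bits read by an automaton with at most $S$ states. Let $\mathrm{acc}(x)$ be the largest acceptance probability that the player can achieve after giving $x$.

The next lemma is a form of the sum-check protocol (Lund *et al.*, 1992) with a streaming verifier (Cormode *et al.*, 2011). Chen *et al.* (2019) use such protocols for a similar purpose. We include a proof to fix the parameters.

**Lemma 5.** Fix $\zeta>0$. From a branching program with $L$ variables and at most $2^{L^{1/3}}$ nodes, one can build in time $2^{o(L)}$ a referee with $R=o(L)$ and $S=2^{o(L)}$. It has $\mathrm{acc}(x)=1$ if the program accepts $x$, and $\mathrm{acc}(x)\le\zeta$ otherwise.

*Proof.* Pad the program to $2^d$ nodes, where $d=\lceil L^{1/3}\rceil$, and give the sinks self-loops. Its transition matrix $T_x$ has entries affine in $x$. Work over the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge2d(d+1)/\zeta$. Acceptance is a claim $f^\top T_x^{2^d}g=1$, where $f$ and $g$ are unit vectors.

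We reduce a claim about $f^\top X^2g$ to a claim about $X$. For $z\in\mathbb F^d$, let $e(z)=\bigotimes_i(1-z_i,z_i)$. Then
$$f^\top X^2g=\sum_{z\in\{0,1\}^d}(f^\top Xe(z))\,(e(z)^\top Xg).$$
The summand has degree at most two in each variable. For each variable in turn, the player supplies the partial sum as a quadratic in that variable. The referee checks that its values at $0$ and $1$ add up to the current claim, and substitutes a random field element. This leaves a claim about the summand at one point $z$.

The player next supplies a quadratic that is claimed to be
$$t\mapsto\bigl((1-t)f+te(z)\bigr)^\top X\bigl((1-t)e(z)+tg\bigr).$$
The referee checks that its values at $0$ and $1$ multiply to the current claim, and substitutes a random $t$. The result is a claim of the form ${f'}^\top Xg'=v$.

An honest player passes all checks. If a claim is false, any quadratic that passes the check differs from the true one, so the next claim is false except with probability $2/|\mathbb F|$. After $d$ reductions, the total error is at most $\zeta$, and the claim concerns $f^\top T_xg$ for vectors determined by the coins.

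For fixed coins, this is an affine function of $x$. An automaton evaluates it in one pass, stores the player's messages, and performs all checks. Padding the exchange into alternating bits gives $R=O(d^2\ln d)$ and $S=\mathrm{poly}(L)\,2^{O(R)}$. □

**Lemma 6.** Fix $\zeta,\delta\in(0,1)$ and an integer $\ell$. Suppose that every referee with $\ell\mid L$, $L$ large and $R=o(L)$ can be converted, in time $\mathrm{poly}(L,2^R,S)$, into an instance such that:

(a) $F\le2^{(1-\delta)L+o(L)}$.

(b) If some string has $\mathrm{acc}=1$, then a string with $\mathrm{acc}>\zeta$ can be read from any $\epsilon$-best response in $\mathrm{poly}(L)$ steps.

(c) When $R=0$, the parameters, beliefs and reading procedure depend only on $L$. Each query can be answered from the referee's verdict on at most one string.

Then $F$ is unattainable.

*Proof.* For item 1, let the referee accept one secret string, with $R=0$ and $S=O(L)$. A black-box algorithm would find the secret using $2^{(1-\delta)L+o(L)}$ equality tests. But $t$ tests find a uniformly random secret with probability at most $(t+1)/2^L$.

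For item 2, pad $L$ to a multiple of $\ell$ and use the referee of Lemma 5. Compute a response, read a string from it, and test whether the program accepts that string. □

### 5.2. The effect of the accuracy

**Theorem 4.** Fix the game and $\gamma$. For every $0\le\alpha<\kappa$, the bound $\epsilon^{-\alpha}$ is unattainable.

*Proof.* Choose $\alpha<\kappa''<\kappa'<\kappa$ and apply Lemma 3. In Lemma 4, the ratio $\phi/y_0$ does not depend on the bundle. Taking a small enough scale and discarding some histories, we obtain a fixed bundle with
$$|W|=2^\ell\ge\phi^{-\kappa''}.$$
Label its members by $\ell$-bit strings.

*The opponent.* Chain $T=L/\ell+R$ channels, each handing over to the next. The first $L/\ell$ have fixed signals, and the labels sent through them form $x$. Each of the other $R$ carries one round of the referee: the first bit of the label is the player's bit, and the signal is the coin. After the last hand-over, the opponent plays $b^*$ forever if the referee accepts. Otherwise it plays a fixed punishment whose least cost is $\chi\ge\Delta/2$.

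*Its size.* Let $j$ be the first channel with $Z_j>p$, if there is one. Earlier values of $Z$ matter only through being at most $p$, and later channels are never reached. The value $Z_j$ matters only through one of a bounded number of intervals. Apart from the referee's coins, all other draws are made when play leaves the chain, which happens once. One seed from a fixed finite probability space supplies them all.

A model is thus specified by $j$, an interval, the seed and $\omega$. There are $O(T2^R)$ models, each with $O(TS)$ states and a rational belief of $O(T)$ bits.

*Its best responses.* Apply Lemma 4 backward through the last $R$ channels. Continuation costs lie in $[0,1]$, so sending nothing is never optimal. The least cost at a channel is its constant $K$ plus $\phi$ times the least expected continuation cost. The same identity, with the label prescribed, holds in the first $L/\ell$ channels. The least total cost of sending $x$ is therefore
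$$K'+\phi^T\chi\,(1-\mathrm{acc}(x)),$$
where $K'$ is independent of $x$. A strategy that first sends nothing in channel $t\le L/\ell$ exceeds the optimum by at least $\phi^{t-1}(4\phi-\phi)\ge\phi^T$.

Set $\epsilon=\phi^T\Delta/5$. If some string has $\mathrm{acc}=1$, every $\epsilon$-best response sends a string with $\mathrm{acc}>1/2$. We read it by running the response through the first $L/\ell$ channels with $Z\le p$. Finally,
$$\epsilon^{-\alpha}=O(2^{\alpha\ell T/\kappa''})=2^{(\alpha/\kappa'')L+o(L)}.$$
The referee affects the outputs only through its coins and its verdict, so Lemma 6 applies. □

Theorems 2 and 4 identify $\kappa$ as the optimal degree. By Theorem 3(b), the simpler algorithm of Section 3 attains it up to a factor $1+o(1)$ as $\gamma\to1$.

### 5.3. The effect of the discount factor

**Theorem 5.** Fix the game and $\epsilon$, and let $\gamma$ be part of the input.

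(a) If $\epsilon>\Delta_0$, an $\epsilon$-best response can be found in time polynomial in $k$ and $1/(1-\gamma)$. If $\Delta_0=0$, time $O(Dk^{1+\ln|A|/(e\epsilon)})$ suffices.

(b) If $\epsilon<\Delta_0$, put $E=C(\Delta_0)\ln(\Delta_0/\epsilon)$. For every $\delta>0$, time $k^{O(1)}\exp\frac{E+\delta}{1-\gamma}$ suffices. For every $0\le\alpha<E$, the bound $\exp\frac{\alpha}{1-\gamma}$ is unattainable.

*Proof.* *Upper bounds.* Fix a constant $\eta>0$. If $(1-\gamma)\ln k>\eta$, Theorem 1 with $\tau=1$ takes time $O(Dk^{1+\ln|A|\ln(1/\epsilon)/\eta})$. Otherwise we may use $\tau=\Delta_0+\eta$. Taking $\eta=\epsilon-\Delta_0$ proves the first claim of (a). Taking $\eta$ small proves the upper bound in (b), by the continuity of $C$.

If $\Delta_0=0$ and $k\ge2$, use $\tau=(1-\gamma)\ln k$. Then $\rho\le\ln|A|\ln k/\tau$, and $\ln(\tau/\epsilon)/\tau\le1/(e\epsilon)$ gives the second claim of (a). For $k=1$, use $\tau=\epsilon$.

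*Lower bound.* Choose a rational $z\in(0,\ln(\Delta_0/\epsilon))$ and $\delta'>0$ with $\alpha<z(C(\Delta_0)-\delta')$. Choose $\zeta>0$ with $e^{-z}\Delta_0(1-\zeta)>\epsilon$. Take the codewords of Lemma 2(b) for $\tau=\Delta_0$ and $\delta'$. Set $m=\nu L/\ell$ and $\gamma=1-z/m$, so that $\gamma^m\to e^{-z}$ as $L\to\infty$. Let $b^\circ$ attain $\Delta_0$.

There is one model for each coin sequence $\omega$, and the beliefs are uniform. For $m$ stages the model repeats the string of Lemma 2(b) and decodes $x$ from the player's codewords. After any block that is not a codeword, it plays $b^\circ$ forever. Otherwise it spends $2R$ further stages alternately reading a bit from the player's move and showing a coin by its own move. It then plays $b^*$ forever if the referee accepts, and $b^\circ$ forever if not.

Codewords up to stage $t\le m$ cost $\bar c(1-\gamma^t)+o(1)$, uniformly in $t$ and in the words. The $2R$ further stages cost $o(1)$, and $\gamma^{2R}\to1$. The least cost of sending $x$ is therefore
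$$\bar c(1-e^{-z})+e^{-z}\Delta_0(1-\mathrm{acc}(x))+o(1).$$
Since $\bar c<\Delta_0$, a strategy whose first invalid block starts at stage $t$ costs at least
$$\bar c(1-\gamma^t)+\gamma^t\Delta_0-o(1)\ \ge\ \bar c(1-e^{-z})+e^{-z}\Delta_0-o(1).$$
For large $L$, if some string has $\mathrm{acc}=1$, every $\epsilon$-best response thus sends a string with $\mathrm{acc}>\zeta$. Finally, $2^L\ge e^{m(C(\Delta_0)-\delta')}$, so
$$\exp\frac{\alpha}{1-\gamma}=e^{\alpha m/z}\le2^{\alpha L/(z(C(\Delta_0)-\delta'))}.$$
Lemma 6 completes the proof. □

For the IPD, the threshold is $4/5$ and $E=\ln2\cdot\ln(4/(5\epsilon))$. For rock-paper-scissors and matching pennies, $\Delta_0=0$. In these games every fixed accuracy is achievable in time polynomial in both $k$ and $1/(1-\gamma)$. By comparison, the product automaton is exponential in $k$, and fixed-depth lookahead is exponential in $1/(1-\gamma)$.

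## 6. Conclusions

The cost of responding to a mixed model is governed by the number of plays among which an opponent can keep the agent indifferent. The payoff matrix limits this number, and for patient agents the limit is an entropy.

The closest algorithmic work is that of Buşoniu and Munos (2012). The search in Section 4.2 is theirs, and $\tilde\kappa$ is a worst-case analogue of their near-optimality exponent. Our contributions there are the reduction to exact ties, the evaluation of the exponent, and the matching lower bound in every game. Ganzfried (2026) develops a related branch-and-bound search with certified error for opponents with persistent types. Zhu and Lin (2025) relate best responses against mixtures of constant-memory strategies to partially observable decision processes. Our black-box bounds end with the hidden-leaf argument of Kearns *et al.* (2002). The channels make that argument available when the rewards are fixed in advance.

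Several questions remain. We have no closed form for $\kappa$ that covers all games and all discount factors. The algorithm that attains $\kappa$ is polynomial in $k$, and we do not know whether it can be made linear. Finally, our counting arguments use deterministic models, so mixtures of probabilistic automata may have a different exponent.
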